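# Sharp Limits on Candidate Reuse for Sampled Bellman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller that chooses among $N$ randomly sampled actions in a discounted Markov decision process with $n$ states and effective horizon $H=1/(1-\beta)$. Dai and Zhang found the leading term $N^{-1/\alpha}h^\star$ of the value gap when candidates are discarded after each visit. This paper determines how much can be gained or lost by reusing them.

For arbitrary sampling laws, with pools independent across states, keeping every candidate is no better than having $M\ge HN$ candidates per state. This holds whether the larger pools are redrawn at each visit or drawn once and frozen, and the threshold $HN$ is exact. In the common-exponent Poisson regime of Dai and Zhang, keeping candidates lowers $h^\star$ by at most a factor $H^{1/\alpha}$. Freezing gives a mean constant between $n^{-1/\alpha}h^\star$ and $H^{1/\alpha}h^\star$. The two factors $H^{1/\alpha}$ are approached as $n\to\infty$, and the factor $n^{-1/\alpha}$ as $H\to\infty$.

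In the same regime, for fixed $n$ and $H\to\infty$, the largest gain from keeping candidates has order $H^{(1-(1-\alpha)^n)/\alpha}$ if $\alpha<1$ and $H^{1/\alpha}$ if $\alpha>1$. At $\alpha=1$ it has the order of $H$ divided by the $n$-fold iterated logarithm of $H$. The order of the largest loss from freezing is also determined, both statewise and in sup norm.

**Key words.** Markov decision processes, random action sets, sampling with recall, Poisson point processes, prophet inequalities

**AMS subject classifications.** 90C40, 60G70, 60G40, 60E15

## 1. Introduction

Consider a controller that steers a discounted Markov decision process (MDP) but cannot search its action space. At each state it receives a pool of $N$ independent random candidates and must play one of them. Dai and Zhang [7] studied the *regenerated* protocol, in which the pool is thrown away after every visit. Under a geometric regularity condition with a common exponent $\alpha$, they proved that
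$$V^\star-V_N=N^{-1/\alpha}h^\star+o(N^{-1/\alpha}),$$
where $h^\star$ solves a nonlinear Bellman equation driven by Poisson processes.

Discarding candidates looks wasteful, and this paper asks how far the expansion can be improved by reusing them. In the *cumulative* protocol, each visit adds $N$ new candidates to those already seen at that state. In the *frozen* protocol, one pool per state is drawn and revealed at the outset, and then serves forever. The frozen protocol is left as an open direction in [7].

Both protocols change the control problem. With memory, the controller may stall or make detours in order to collect candidates. With frozen pools, it can steer away from states whose pools are poor, but it can no longer wait for a better draw.

Regenerated action sets were formalized by Boutilier et al. [3]. Static and resampled randomness have both been studied in routing [11, 10], mainly from an algorithmic viewpoint. Doubly-asynchronous value iteration [14] retains a best-so-far action and has convergence guarantees for finite action sets. Fresh and fixed pools are contrasted in [13] for Gaussian bandits, where the difficulty is learning an unknown reward. Here the model is known. If no state can be revisited, freezing is an information relaxation in the sense of [4] and can only help.

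Measuring an advantage by the number of extra samples needed to offset it goes back to Bulow and Klemperer [6]; see [5] for optimal stopping. The closest quantitative antecedent is the cost prophet inequality of Livanos and Mehta [9], which gives the sharp ratio between online and offline selection from one long i.i.d. sequence of Weibull-type costs.

These works do not compare the three protocols on a general controlled chain. On such a chain, a gain at one state changes the stakes at the states leading to it, so local effects can compound. The results below show that they do compound, and determine how far.

**Contributions.** The state space is finite throughout, and pools are independent across states.

(i) *An exact comparison at finite pool size* (Theorem 2.2). If $M\ge HN$, the cumulative value with $N$ candidates is at most the regenerated value with $M$ candidates, and at most the mean frozen value with $M$ candidates. No geometric assumption is needed. Both comparisons can fail for every $M<HN$.

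(ii) *Optimal bounds on the leading constant* (Theorem 4.1). In the common-exponent Poisson regime, the cumulative and mean frozen gaps have leading constants $h^{\rm c}$ and $h^{\rm f}$, and
$$H^{-1/\alpha}h^\star\le h^{\rm c}\le h^\star,\qquad n^{-1/\alpha}h^\star\le h^{\rm f}\le H^{1/\alpha}h^\star .$$
The factors $H^{\pm1/\alpha}$ are optimal among bounds independent of $n$. The factor $n^{-1/\alpha}$ is optimal among bounds independent of $H$.

(iii) *Sharp orders for every number of states* (Theorems 5.1 and 6.1). In the same regime, the extreme gain from memory and the extreme loss from freezing are determined for each fixed $n$ and $\alpha$, up to constants, as $H\to\infty$. For example, when $\alpha=1$ the gain is $H/\log^{(n)}H$. The loss is then $H^{1-2^{1-n}}$ at a single state and $H^{1-1/n}$ in sup norm.

**Organization and notation.** Section 2 proves the finite-pool comparison, and Section 3 passes to the Poisson limit. Section 4 gives the optimal constants. Sections 5 and 6 treat a fixed number of states, Section 7 gives two illustrations, and Section 8 concludes.

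Vector inequalities are componentwise, and $\|\cdot\|$ is the sup norm. The symbol $\log^{(n)}$ denotes the $n$-fold iterated logarithm. The variables $W$ and $T$ are independent, with
$$\mathbb P(W>z)=e^{-z^\alpha}\quad(z\ge0),\qquad \mathbb P(T=t)=(1-\beta)\beta^{t-1}\quad(t=1,2,\dots).$$
Thus $\mathbb ET=H$ and $\mathbb EW=\gamma:=\Gamma(1+1/\alpha)$. The *comparison principle* says that if $\mathcal F$ is a monotone contraction and $\mathcal FF\le F$, then the fixed point of $\mathcal F$ is at most $F$. The same holds with both inequalities reversed.

## 2. Three Candidate Protocols

### 2.1. The Model

The state space $\mathsf X$ has $n$ elements, and $\beta\in(0,1)$. State $x$ has a compact action space $\mathsf U_x$, a continuous reward $r_x$, continuous transition probabilities $p_{xy}$, and a Borel sampling law $\mu_x$. Put
$$Q_V(x,u)=r_x(u)+\beta\sum_y p_{xy}(u)V(y),$$
and let $V^\star$ be the optimal value when all actions are available. An *$N$-pool* at $x$ is a list of $N$ independent draws from $\mu_x$. Distinct pools are independent.

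The regenerated value solves
$$V_N(x)=\mathbb E\max_{u\in B}Q_{V_N}(x,u),$$
where $B$ is an $N$-pool at $x$. The frozen value $V_N^{\rm f}$ is the expected optimal value of the finite MDP whose menu at each state is one $N$-pool.

A *memory* $S=(S_y)_{y\in\mathsf X}$ consists of a finite, possibly empty, list of actions at each state. For a pool $B$ at $x$, let $S+B$ be the memory with $B$ appended to $S_x$. On bounded measurable maps $S\mapsto F(S)\in\mathbb R^n$, define
$$(\mathcal C_NF)(S)(x)=\mathbb E\max_{u\in S_x\cup B}Q_{F(S+B)}(x,u),$$
where $B$ is an $N$-pool. This operator is a monotone $\beta$-contraction. The cumulative value $V_N^{\rm c}$ is its fixed point evaluated at the empty memory.

### 2.2. The Finite-Pool Comparison

**Lemma 2.1 (Concavity in the pool size).** *Let $Y_1,Y_2,\dots$ be bounded and i.i.d., let $c\in[-\infty,\infty)$, and put $g(k)=\mathbb E\max(c,Y_1,\dots,Y_k)$. If $M\ge HN$, then*
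$$(1-\beta)g(N)+\beta g(M+N)\le g(M).$$

*Proof.* Suppose that $\max(c,Y_1)$ takes values in $[a,b]$ and has distribution function $\varphi$. Then $g(k)=b-\int_a^b\varphi(t)^k\,dt$, which is concave and nondecreasing in real $k>0$. Moreover, $(1-\beta)N+\beta(M+N)=N+\beta M\le M$. ∎

**Theorem 2.2 (Memory is worth at most a factor $H$ in pool size).** *Let $M$ and $N$ be positive integers.*

(a) *If $M\ge HN$, every model satisfies*
$$V_N\le V_N^{\rm c}\le\min\{V_M,\;V_M^{\rm f}\}.$$

(b) *If $M<HN$, some one-state model has $V_N^{\rm c}>V_M$, and some two-state model has $V_N(x)>V_M^{\rm f}(x)$ at one state.*

*Proof.* The constant map $F\equiv V_N$ satisfies $\mathcal C_NF\ge F$, so $V_N\le V_N^{\rm c}$. For each upper bound, it suffices to find $F$ with $\mathcal C_NF\le F$ and the required value at the empty memory.

*Step 1: regenerated pools.* Let $F(S)$ be the value when the actions in $S$ are always available and each visit also supplies a temporary $M$-pool $A$. Thus $V=F(S)$ solves
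$$V(y)=\mathbb E_A\max_{u\in S_y\cup A}Q_V(y,u),$$
and $F(\emptyset)=V_M$.

Fix $x$ and $S$. The contractions defining $F(S)$ and $F(S+B)$ differ only in coordinate $x$. Hence
$$\|F(S+B)-V\|\le H\Big(\mathbb E_A\max_{u\in S_x\cup B\cup A}Q_V(x,u)-V(x)\Big).$$
Apply Lemma 2.1 with $c=\max_{u\in S_x}Q_V(x,u)$ and $Y_i=Q_V(x,U_i)$, where $U_i\sim\mu_x$. Since $V(x)=g(M)$,
$$(\mathcal C_NF)(S)(x)\le g(N)+\beta H\big(g(M+N)-g(M)\big)\le g(M)=F(S)(x).$$

*Step 2: frozen pools.* Now let $F(S)$ be the expected optimal value with menus $S_y\cup A_y$, where the $A_y$ are $M$-pools. Then $F(\emptyset)=V_M^{\rm f}$. Fix $x$ and $S$, and condition on $(A_y)_{y\ne x}$.

Let $v(D)$ be the optimal value vector when the menu at $x$ is $S_x\cup D$. Let $\iota(u)$ be the optimal value at $x$ when that menu is $\{u\}$. A finite discounted MDP has an optimal stationary deterministic policy [12], so
$$v(D)(x)=\max_{u\in S_x\cup D}\iota(u).\tag{2.1}$$

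The vector $d=v(A_x\cup B)-v(B)$ is nonnegative and satisfies $d(y)\le\beta\|d\|$ for $y\ne x$. Therefore $\|d\|=d(x)$, and
$$\max_{u\in S_x\cup B}Q_{v(A_x\cup B)}(x,u)\le v(B)(x)+\beta d(x)=(1-\beta)v(B)(x)+\beta v(A_x\cup B)(x).$$
By (2.1) and Lemma 2.1, the conditional mean of the right side is at most that of $v(A_x)(x)$. Since $Q_V$ is affine in $V$, Jensen's inequality shows that $(\mathcal C_NF)(S)(x)$ is at most the unconditional mean of the left side. Hence $\mathcal C_NF\le F$.

*Step 3: sharpness.* Take one state with two actions of rewards $1$ and $0$, the first sampled with probability $p$. As $p\to0$,
$$V_N^{\rm c}=\sum_{t\ge1}\beta^{t-1}\big(1-(1-p)^{Nt}\big)\sim H^2Np,\qquad V_M\sim HMp.$$
Next let the first action lead to an absorbing state of reward zero, while the second remains a self-loop. With $q=1-(1-p)^N$, the values at the original state are
$$V_N=\frac q{1-\beta(1-q)}\sim HNp,\qquad V_M^{\rm f}=1-(1-p)^M\sim Mp.$$
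For small $p$, these two models prove (b). ∎

**Remark 2.3.** Part (a) bounds every rule that draws $N$ candidates per visit and stores some of them for reuse at the same state. Replay buffers and best-so-far rules are examples. The conditioning in Step 2 is related to the leave-one-state-out method of Agarwal, Kakade, and Yang [1].

## 3. Poisson Tangent Models

### 3.1. The Three Limits

Let $\Delta_x(u)=V^\star(x)-Q_{V^\star}(x,u)$, and let $\mathsf P$ be the simplex of probability vectors on $\mathsf X$. An $N$-pool $U_1,\dots,U_N$ at $x$ defines a point process on $[0,\infty)\times\mathsf P$:
$$\Pi_{x,N}=\sum_{i=1}^N\delta_{(N^{1/\alpha}\Delta_x(U_i),\;p_{x\cdot}(U_i))}.$$

**Assumption 3.1 (Common-exponent Poisson regime).** There is $\alpha>0$ such that the following hold at every state.

(P1) The process $\Pi_{x,N}$ converges in distribution, in the vague topology, to a Poisson process $\Pi_x$ of intensity $\alpha z^{\alpha-1}dz\,\sigma_x(dp)$, where $0<\sigma_x(\mathsf P)<\infty$.

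(P2) The variables $N^{1/\alpha}\min_{i\le N}\Delta_x(U_i)$ are uniformly integrable.

Under the geometric hypothesis [7, Assumption 3.1] with a common exponent, these two statements follow from [7, Proposition 4.1 and Lemma 4.4]. There each candidate is marked by its projection onto the optimal set. Uniform continuity of $p_{x\cdot}$ allows that mark to be replaced by the transition vector.

Assumption 3.1 is in force from now on. For a nonempty locally finite configuration $\omega$, put
$$m(\omega,h)=\min_{(z,p)\in\omega}\{z+\beta\,p\cdot h\}.$$
Take the $\Pi_x$ independent, and let memories now consist of locally finite configurations. The contraction equations
$$h^\star(x)=\mathbb E\,m(\Pi_x,h^\star),\tag{3.1}$$
$$w(S)(x)=\mathbb E\,m\big(S_x+\Pi_x,\;w(S+\Pi_x)\big),\tag{3.2}$$
$$G(x)=m(\Pi_x,G)\tag{3.3}$$
define a positive vector $h^\star$, a bounded map $w$, and a random vector $G$. Set $h^{\rm c}=w(\emptyset)$ and $h^{\rm f}=\mathbb EG$.

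**Proposition 3.2 (Tangent limits).** *As $N\to\infty$,*
$$N^{1/\alpha}(V^\star-V_N)\to h^\star,\qquad N^{1/\alpha}(V^\star-V_N^{\rm c})\to h^{\rm c},\qquad N^{1/\alpha}(V^\star-V_N^{\rm f})\to h^{\rm f}.$$

The first limit is [7, Theorem 5.3].

*Proof.* The rescaled gaps, taken before averaging in the frozen case, solve (3.1)–(3.3) with $\Pi_{x,N}$ in place of $\Pi_x$. Put $D_N=\max_xm(\Pi_{x,N},0)$. After $k$ iterations from zero, the error is at most $\beta^kH\,\mathbb ED_N$ in the first two equations and $\beta^kHD_N$ in the third. The analogous bounds hold in the limit. By (P2), it suffices to prove convergence of the $k$th iterates.

By the Skorokhod representation, assume that $\Pi_{x,N}\to\Pi_x$ almost surely. Only points with $z\le m(\omega,0)+2\|h\|$ affect $m(\omega,h)$, so $m$ is jointly continuous at nonempty configurations.

For (3.2), suppose inductively that the $k$th iterates satisfy $w_N^k(S_N)\to w^k(S)$ whenever $S_N\to S$ vaguely. Then the integrands defining the next iterates converge almost surely. They lie between $0$ and $D_N+H\mathbb ED_N$, so their means converge by (P2). Equation (3.1) is the case without memory. The iterates of (3.3) converge almost surely and are bounded by $HD_N$, so their means converge too. ∎

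### 3.2. Branch Models

All examples below are *branch models*. Each state has finitely many branches. Branch $j$ has a transition vector $p_j$ and a *scale* $s_j\ge0$, and each pool offers it at cost $s_jW$, with an independent copy of $W$. Under the cumulative protocol, a branch costs the smallest amount offered so far.

When all scales are positive, this is the tangent model with $\sigma_x=\sum_js_j^{-\alpha}\delta_{p_j}$. To realize it at a state with $J$ branches, sample uniformly from $\bigcup_{j\le J}[3j-1,3j+1]$. On the $j$th interval, use the kernel $p_j$ and the reward $-s_j(|u-3j|/J)^{1/\alpha}$. Then $V^\star=0$, and the geometric hypothesis of [7] holds with isolated optimal actions. If $\alpha=d/2$, disjoint balls in $\mathbb R^d$ with quadratic rewards serve equally well.

A branch of scale zero is called *free*, and a *sink* is a state whose only branch is a free self-loop. Raising the zero scales to $\delta$ changes $h^\star$, $h^{\rm c}$, and $h^{\rm f}$ by $O(\delta)$. Free branches may therefore be used to bound the extreme ratios.

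### 3.3. Advantages and Prices

Define the *advantage* of a transition vector and the *price* of a configuration by
$$a_x(p)=h^\star(x)-\beta\,p\cdot h^\star,\qquad \lambda_x(\omega)=\inf\Big\{\frac z{a_x(p)}:(z,p)\in\omega,\ a_x(p)>0\Big\},$$
with $\inf\emptyset=\infty$. The price is the least cost per unit of advantage on offer. Write $\lambda_x=\lambda_x(\Pi_x)$, and put
$$\kappa_x=\int(a_x)_+^\alpha\,d\sigma_x,\qquad \xi_x=\min_{(z,p)\in\Pi_x}\{z-a_x(p)\},\qquad \eta_x=\frac{(\xi_x)_+}{h^\star(x)}.$$

**Lemma 3.3 (Prices have mean at least one).**

(a) *One has $0<\kappa_x\le\gamma^\alpha$, and $\lambda_x$ has the law of $\kappa_x^{-1/\alpha}W$.*

(b) *One has $\mathbb E\eta_x\le\min(1,\kappa_x)$. If $x$ minimizes $h^\star$, then also $\mathbb E\eta_x\le1/H$.*

*Proof.* Drop the subscript $x$. Equation (3.1) says that $\mathbb E\xi=0$. The Poisson void probabilities give
$$\mathbb P(\lambda>s)=e^{-\kappa s^\alpha},\qquad \mathbb P(\xi>t)=\exp\Big(-\int(a+t)_+^\alpha\,d\sigma\Big).$$
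If $\kappa=0$, then $\xi>0$ almost surely, which is impossible.

Let $\nu=\kappa^{-1}a_+^\alpha\sigma$, a probability measure. Discard the region $a\le0$ and apply Jensen's inequality. For every real $t$,
$$\mathbb P(\xi>t)\le\int e^{-\kappa(1+t/a)_+^\alpha}\,d\nu=\int\mathbb P\big(a(\kappa^{-1/\alpha}W-1)>t\big)\,d\nu .$$
This stochastic domination yields $0=\mathbb E\xi\le(\gamma\kappa^{-1/\alpha}-1)\int a\,d\nu$, proving (a).

For (b), use $\mathbb E\xi_+=\mathbb E\xi_-$, together with $\xi_-\le h^\star(x)$ and $\mathbb P(\xi<0)\le1-e^{-\kappa}$. At a minimizer of $h^\star$, every advantage is at most $(1-\beta)h^\star(x)$, so $\xi_-\le h^\star(x)/H$. ∎

**Remark 3.4.** For $\alpha=1$, part (a) says that $\mathbb P(\xi>\mathbb E\xi)\ge1/e$. This is the classical bound for distributions with increasing hazard rate [2].

## 4. Optimal Bounds on the Leading Constant

Fix $\alpha$ and $\beta$. Taking suprema over all $n$-state models satisfying Assumption 3.1, and over their states, define
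$$\mathcal R_n^{\rm c}=\sup\frac{h^\star(x)}{h^{\rm c}(x)},\qquad \mathcal R_n^{\rm f}=\sup\frac{h^{\rm f}(x)}{h^\star(x)},\qquad \mathcal R_n^\infty=\sup\frac{\|h^{\rm f}\|}{\|h^\star\|}.$$
Two scalar sequences will be needed. Set $y_0=b_0=\infty$ and
$$y_k=\mathbb E\min(W,y_{k-1}),\qquad b_k=\mathbb E\min(T^{-1/\alpha}W,b_{k-1}).\tag{4.1}$$
The first is the classical optimal stopping recursion for i.i.d. costs, whose asymptotics are known [8, 9].

**Theorem 4.1 (Optimal comparison of the tangent constants).** *Under Assumption 3.1,*
$$H^{-1/\alpha}h^\star\le h^{\rm c}\le h^\star,\qquad n^{-1/\alpha}h^\star\le h^{\rm f}\le H^{1/\alpha}h^{\rm c}\le H^{1/\alpha}h^\star .\tag{4.2}$$
*For every $\alpha$ and $\beta$,*
$$\sup_n\mathcal R_n^{\rm c}=\sup_n\mathcal R_n^{\rm f}=H^{1/\alpha}.$$
*For every $\alpha$ and $n$, the infimum of $h^{\rm f}(x)/h^\star(x)$ over all $n$-state models and all $\beta$ is $n^{-1/\alpha}$.*

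*Proof. Step 1: the inequalities.* Apply Theorem 2.2 with $M=\lceil HN\rceil$, and then Proposition 3.2. This gives all of (4.2) except the lower bound on $h^{\rm f}$.

For that bound, put $\lambda=\min_x\lambda_x$. Every point of $\Pi_x$ satisfies $z\ge\lambda a_x(p)$, so $m(\Pi_x,\lambda h^\star)\ge\lambda h^\star(x)$. The comparison principle gives $G\ge\lambda h^\star$ almost surely. By independence and Lemma 3.3,
$$\mathbb E\lambda=\gamma\Big(\sum_x\kappa_x\Big)^{-1/\alpha}\ge n^{-1/\alpha}.$$

*Step 2: three recursions.* Suppose that $t_k\downarrow0$ and $t_{k-1}-t_k\sim\zeta t_{k-1}^{1+\alpha}/(1+\alpha)$. Then $t_k^{-\alpha}-t_{k-1}^{-\alpha}\to\alpha\zeta/(1+\alpha)$, and hence
$$t_k\sim\Big(\frac{\alpha\zeta k}{1+\alpha}\Big)^{-1/\alpha}.\tag{4.3}$$

For nonnegative $Y$, one has $t-\mathbb E\min(Y,t)=\int_0^t\mathbb P(Y\le s)\,ds$. As $s\downarrow0$,
$$\mathbb P(W\le s)\sim s^\alpha,\qquad \mathbb P(T^{-1/\alpha}W\le s)=\mathbb E\big(1-e^{-Ts^\alpha}\big)\sim Hs^\alpha .$$
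So $y_k$ and $b_k$ decrease to zero and satisfy (4.3), with $\zeta=1$ and $\zeta=H$ respectively.

Also define $d_1=\gamma$ and
$$d_k=\mathbb E\min\big(W,\;\beta d_k+(1-\beta)d_{k-1}\big).$$
With $t=\beta d_k+(1-\beta)d_{k-1}$, this reads $d_{k-1}-d_k=H\,\mathbb E(t-W)_+$. Thus $d_k\le t\le d_{k-1}$, and $d_k$ decreases to zero and satisfies (4.3) with $\zeta=H$. Consequently
$$y_k/b_k\to H^{1/\alpha},\qquad y_k/d_k\to H^{1/\alpha}.\tag{4.4}$$

*Step 3: memory attains its bound.* Fix a small $\varepsilon>0$ and put $\rho=\beta\varepsilon H$. State $k\in\{1,\dots,n\}$ has a self-loop of scale $\rho^k$. For $k\ge2$ it also has a free *drift* branch, which moves to $k-1$ with probability $\varepsilon$ and otherwise stays at $k$.

Write $h^\star(k)=H\rho^k\tilde y_k$. Equation (3.1) becomes
$$\tilde y_1=\gamma,\qquad \tilde y_k=\mathbb E\min(W,\tilde y_{k-1}-\rho\tilde y_k).$$
Hence $\tilde y_k\to y_k$ as $\varepsilon\to0$.

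Next, $h^{\rm c}(k)\le H\rho^kb_k$, by induction on $k$. On the $t$th visit to $k$, the best stored self-loop costs $\rho^k\underline W_t$, where $\underline W_t$ has the law of $t^{-1/\alpha}W$. Use it if $\underline W_t\le b_{k-1}$, and drift otherwise. Each drift step contributes at most $\beta\varepsilon h^{\rm c}(k-1)\le\rho^kb_{k-1}$ through the event of leaving $k$. Therefore
$$h^{\rm c}(k)\le\rho^k\sum_{t\ge1}\beta^{t-1}\,\mathbb E\min(\underline W_t,b_{k-1})=H\rho^kb_k .$$
It follows that
$$\mathcal R_n^{\rm c}\ge y_n/b_n,\tag{4.5}$$
and (4.4) gives $\sup_n\mathcal R_n^{\rm c}=H^{1/\alpha}$.

*Step 4: freezing attains its upper bound.* Take a sink and finitely many layers of $L$ states each. A state in layer $k$ has an exit to the sink of scale $\rho^k$, with $\rho$ as in Step 3. For $k\ge2$ it also has a free branch. This branch moves to a uniformly chosen state of layer $k-1$ with probability $\varepsilon$, and otherwise stays.

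On layer $k$, one has $h^\star=\rho^k\tilde d_k$, where $\tilde d_1=\gamma$ and
$$\tilde d_k=\mathbb E\min\big(W,\;\beta(1-\varepsilon)\tilde d_k+(1-\beta)\tilde d_{k-1}\big).$$
Thus $\tilde d_k\to d_k$ as $\varepsilon\to0$.

Put $Y_x=\rho^{-k}G(x)$ on layer $k$, and let $\bar Y_k$ be the layer average. With $W_x$ the exit variable of $x$, equation (3.3) gives $Y_x=W_x$ on layer $1$ and
$$Y_x=\min\big(W_x,\;\bar Y_{k-1}/(1+\rho)\big)$$
on layer $k\ge2$. Let $L\to\infty$ and then $\varepsilon\to0$. The law of large numbers, applied layer by layer, gives $\mathbb EY_x\to y_k$. Hence $\sup_n\mathcal R_n^{\rm f}\ge y_k/d_k$ for every $k$, and (4.4) applies.

*Step 5: freezing attains its lower bound.* Give a root state $o$ a self-loop of scale $1$ and free moves to $n-1$ absorbing states. Give each of those states a self-loop of scale $1+\delta$. Since $h^\star(o)\le H\gamma$, equation (3.1) gives
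$$h^\star(o)/H\ge\mathbb E\min(W,\beta H\gamma\delta)\to\gamma\qquad(\beta\to1).$$
The frozen controller can settle at the state with the smallest Weibull variable. So $h^{\rm f}(o)\le H(1+\delta)\gamma n^{-1/\alpha}$. Let $\beta\to1$ and then $\delta\to0$. ∎

**Remark 4.2.** If every $\sigma_x$ is concentrated at one point, (3.3) is linear and $h^{\rm f}=h^\star$. At leading order, the mean effect of freezing is therefore due entirely to tied optimal actions with different kernels.

## 5. The Gain from Memory with a Fixed Number of States

The chain in Step 3 above gains at every link. The next theorem shows that no other model with $n$ states gains more, apart from a factor independent of the horizon.

**Theorem 5.1 (Three regimes for the gain from memory).** *For all $n$, $\alpha$, and $\beta$,*
$$\frac{y_n}{b_n}\le\mathcal R_n^{\rm c}\le\frac\gamma{b_n}.$$
*For fixed $n$ and $\alpha$, as $H\to\infty$,*
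$$\mathcal R_n^{\rm c}\asymp\begin{cases}H^{(1-(1-\alpha)^n)/\alpha},&0<\alpha<1,\\[2pt] H/\log^{(n)}H,&\alpha=1,\\[2pt] H^{1/\alpha},&\alpha>1.\end{cases}$$

*Proof.* The lower bound is (4.5). The upper bound comes from a subsolution of (3.2) that depends on the memory only through its prices.

*Step 1: a convex potential.* Label the states so that the numbers $h_k=h^\star(k)$ satisfy $h_1\ge\dots\ge h_n$, and put $h_{n+1}=0$. Let $\Lambda_k$ be the minimum of $T$ independent copies of $\lambda_k$. For a memory $S$, put $\ell_k=\lambda_k(S_k)$ and define
$$c_0=\infty,\qquad c_k=\mathbb E\min(\ell_k,\Lambda_k,c_{k-1}).$$
Then $\mathbb E\lambda_1\ge c_1\ge\dots\ge c_n\ge0$.

Let $\psi_S$ be the continuous function on $[0,h_1]$ with $\psi_S(0)=0$ and slope $c_j$ on $[h_{j+1},h_j]$. It is convex. Set
$$F(S)(k)=\psi_S(h_k)=\sum_{j\ge k}(h_j-h_{j+1})c_j .$$

*Step 2: one decision.* Fix $k$ and $S$, and put $S'=S+\Pi_k$. Write $\ell_j'$ and $c_j'$ for the quantities attached to $S'$. Only the $k$th price changes, so $c_j'=c_j$ for $j<k$.

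Put $\tau=\min(\ell_k',c_{k-1})$, which is almost surely finite. Since $c_k'\le\tau\le c_{k-1}'$, the number $\tau$ is a subgradient of $\psi_{S'}$ at $h_k$. Every point $(z,p)\in S_k'$ therefore satisfies
$$p\cdot F(S')\ge\psi_{S'}(h_k)+\tau(p\cdot h^\star-h_k).$$
Since $\tau\le\ell_k'$, it also satisfies $z\ge\tau(h_k-\beta\,p\cdot h^\star)$. Adding this to $\beta$ times the preceding inequality gives
$$m\big(S_k',F(S')\big)\ge\beta F(S')(k)+(1-\beta)\tau h_k.\tag{5.1}$$

*Step 3: averaging.* Since $T$ is memoryless,
$$c_k=(1-\beta)\,\mathbb E\tau+\beta\,\mathbb Ec_k'.$$
For $j>k$, the numbers $c_j$ and $c_j'$ are obtained from $c_{j-1}$ and $c_{j-1}'$ by the same nondecreasing $1$-Lipschitz map. Thus $0\le c_j-c_j'\le c_k-c_k'$ for $j\ge k$. Using also $c_j\le c_k$,
$$c_j-\beta\,\mathbb Ec_j'=(1-\beta)c_j+\beta\,\mathbb E(c_j-c_j')\le c_k-\beta\,\mathbb Ec_k'=(1-\beta)\,\mathbb E\tau .$$
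Multiply by $h_j-h_{j+1}$ and sum over $j\ge k$. Together with (5.1), this gives
$$F(S)(k)\le\mathbb E\,m\big(S_k',F(S')\big).$$
The comparison principle yields $F\le w$.

At the empty memory, every $\ell_k$ is infinite. By Lemma 3.3, $\Lambda_k$ stochastically dominates $T^{-1/\alpha}W/\gamma$. Induction gives $c_k\ge b_k/\gamma$, and so $h^{\rm c}\ge(b_n/\gamma)h^\star$.

*Step 4: the order of $b_n$.* Uniformly in the arguments and in $H$,
$$\mathbb E\min(sW,t)\asymp\min(s,t),\qquad \mathbb P(T\le v)\asymp\min(1,v/H)\quad(v\ge1).$$
With $t=\min(1,b_{k-1})$, it follows that
$$b_k\asymp\int_0^t\min\big(1,s^{-\alpha}/H\big)\,ds .$$
If $t$ is at least a constant multiple of $H^{-1/\alpha}$, this integral has order
$$t^{1-\alpha}/H\quad(\alpha<1),\qquad \log(1+Ht)/H\quad(\alpha=1),\qquad H^{-1/\alpha}\quad(\alpha>1).$$
Induction from $b_0=\infty$ shows that $b_k$ has order $H^{-(1-(1-\alpha)^k)/\alpha}$, $\log^{(k)}H/H$, or $H^{-1/\alpha}$, respectively. The condition on $t$ persists at each step. Finally, $y_n$ is positive and does not depend on $H$. ∎

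## 6. The Loss from Freezing with a Fixed Number of States

### 6.1. The Two Exponents

Define
$$\theta_n=\frac{1-(1+\alpha)^{1-n}}\alpha,\qquad \vartheta_n=1-\Big(\sum_{i=0}^{n-1}\alpha^{-i}\Big)^{-1}.$$

**Theorem 6.1 (Sharp exponents for the loss from freezing).**

(a) *There are positive constants $c_\alpha$ and $C_\alpha$ such that, for all $n$ and $\beta$,*
$$c_\alpha H^{\theta_n}\le\mathcal R_n^{\rm f}\le C_\alpha\,n\,H^{\theta_n}.$$

(b) *For $H\ge2$, one has $\mathcal R_n^\infty\asymp H^{\vartheta_n}$, with constants depending only on $n$ and $\alpha$.*

For $n=1$ both ratios equal $1$, so assume $n\ge2$. Put $e_i=(1-\vartheta_n)\sum_{l=0}^{i-1}\alpha^{-l}$, so that $0=e_0<\dots<e_n=1$. The proof uses the identities
$$\theta_{i+1}-\theta_i=1-\alpha\theta_{i+1},\qquad e_i/\alpha+1-e_{i+1}=\vartheta_n.\tag{6.1}$$

### 6.2. Upper Bounds

The frozen controller will use the best-priced point at some states. At the others it will imitate the regenerated controller.

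**Lemma 6.2 (A pathwise bound).** *For $D\subseteq\mathsf X$, put $K=\max(1,\max_{x\in D}\lambda_x)$. Almost surely,*
$$G\le K\prod_{x\notin D}(1+H\eta_x)\;h^\star,\qquad \|G\|\le K\Big(1+H\sum_{x\notin D}\eta_x\Big)\|h^\star\|.$$

*Proof.* Select a point attaining $\lambda_x$ when $x\in D$, and a point attaining $\xi_x$ otherwise. Let $z\ge0$ and $P$ be the resulting cost vector and transition matrix. Let $E$ be the diagonal matrix with entries $\eta_x$ off $D$ and zero on $D$. By the definitions,
$$z\le K(I-\beta P+E)h^\star,\qquad G\le(I-\beta P)^{-1}z.\tag{6.2}$$
The sup-norm bound follows because $(I-\beta P)^{-1}$ is nonnegative with row sums $H$.

For the first bound, let $E'$ be any nonnegative diagonal matrix, and put $Z=(I-\beta P+E')^{-1}$. Then $0\le Z\le(I-\beta P)^{-1}$, and $0<Z_{xx}\le H$. Add $\eta\ge0$ to the $x$th diagonal entry of $E'$, call the new inverse $Z'$, and put $v=Z'z$. The resolvent identity gives
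$$Zz=v+\eta\,v(x)\,Z\mathbf 1_x,$$
where $\mathbf 1_x$ is the $x$th unit vector.

The vector $f=v-v(x)Z\mathbf 1_x/Z_{xx}$ vanishes at $x$. At each $y\ne x$ it satisfies $((I-\beta P+E')f)(y)=z(y)\ge0$, so it has no negative minimum. Hence $v(x)Z\mathbf 1_x\le Hv$, and
$$Zz\le(1+H\eta)\,Z'z .$$
Insert the entries of $E$ one at a time. Then use $(I-\beta P+E)^{-1}z\le Kh^\star$, which follows from (6.2). ∎

*Proof of the upper bounds in Theorem 6.1. Step 1: ordering the states.* Give the label $n$ to a minimizer of $h^\star$. Order the other states so that $q_i=\min(1,\kappa_i)$ is nonincreasing for $1\le i<n$. Put $q_0=1$ and $q_n=1/H$. Lemma 3.3 gives $\mathbb E\eta_i\le q_i$ for $1\le i\le n$.

Take $D=\{1,\dots,j\}$ with $0\le j<n$. Then $\mathbb EK\le(1+n\gamma)q_j^{-1/\alpha}$. Lemma 6.2 and independence give
$$h^{\rm f}\le(1+n\gamma)\,q_j^{-1/\alpha}\prod_{i>j}(1+Hq_i)\;h^\star,\tag{6.3}$$
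$$\|h^{\rm f}\|\le(1+n\gamma)\,q_j^{-1/\alpha}\Big(1+H\sum_{i>j}q_i\Big)\|h^\star\|.\tag{6.4}$$

*Step 2: the statewise bound.* Note that $2^{\theta_n}\le2^{1/\alpha}$. If $(2H)^{\theta_n}\ge H^{1/\alpha}$, Theorem 4.1 gives the claim. Otherwise the thresholds $t_i=(2H)^{-\alpha\theta_{i+1}}$ are at least $1/H$ for $0\le i<n$.

Let $j<n$ be the largest index with $q_j\ge t_j$. It exists because $q_0=t_0=1$. Then $q_j^{-1/\alpha}\le(2H)^{\theta_{j+1}}$. For $j<i<n$, (6.1) gives
$$1+Hq_i\le2Ht_i=(2H)^{\theta_{i+1}-\theta_i}.$$
Also $1+Hq_n=2$. The product in (6.3) telescopes, and $h^{\rm f}\le2(1+n\gamma)(2H)^{\theta_n}h^\star$.

*Step 3: the sup-norm bound.* Let $j<n$ be the largest index with $q_j\ge H^{-e_j}$. Then $q_i\le H^{-e_{j+1}}$ for every $i>j$. By (6.1), the factor in (6.4) is at most
$$(1+n\gamma)(n+1)H^{e_j/\alpha+1-e_{j+1}}=(1+n\gamma)(n+1)H^{\vartheta_n}.\qquad∎$$

### 6.3. Matching Examples

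*Proof of the lower bound in Theorem 6.1(a). Step 1: a waiting inequality.* For $c>0$,
$$v\le\mathbb E\min(W,v+c)\quad\Longrightarrow\quad v\le2c^{1/(1+\alpha)}.\tag{6.5}$$
To see this, bound the minimum by $t$ on $\{W\le t\}$ and by $v+c$ elsewhere. This gives $v\le t+c/(e^{t^\alpha}-1)\le t+ct^{-\alpha}$. Now take $t=c^{1/(1+\alpha)}$.

*Step 2: the chain.* Put $\rho=\beta/(1+\beta)$ and $s_k=(\rho/2)^k$. State $1$ is a sink, and each state $k\ge2$ has an exit to it of scale $s_k$. State $2$ also has a self-loop of scale $s_2/H$. Each state $k\ge3$ also has a free branch, which moves to $k-1$ with probability $1/H$ and otherwise stays.

For frozen pools, with independent Weibull variables,
$$\frac{G(2)}{s_2}=\min(W_2,W_2'),\qquad \frac{G(k)}{s_k}=\min\Big(W_k,\;2\,\frac{G(k-1)}{s_{k-1}}\Big).$$
Thus $\mathbb P(G(k)/s_k>z)=e^{-C_kz^\alpha}$, where $C_2=2$ and $C_k=1+2^{-\alpha}C_{k-1}$. Since $C_k\le2/(1-2^{-\alpha})$, the ratio $h^{\rm f}(n)/s_n$ is bounded below by a positive constant depending only on $\alpha$.

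For regenerated pools, put $v_k=h^\star(k)/s_k$. Equation (3.1), with Jensen's inequality at state $2$, gives
$$v_2\le\mathbb E\min(W,v_2+\gamma/H),\qquad v_k\le\mathbb E\min(W,v_k+4v_{k-1}/H).$$
Choose $C$ with $C\ge2\gamma^{1/(1+\alpha)}$ and $C\ge2(4C)^{1/(1+\alpha)}$. Since $\theta_k=(1+\theta_{k-1})/(1+\alpha)$, induction with (6.5) gives $v_k\le CH^{-\theta_k}$. Hence $h^{\rm f}(n)/h^\star(n)\ge c_\alpha H^{\theta_n}$. ∎

*Proof of the lower bound in Theorem 6.1(b). Step 1: the ladder.* Put $\varepsilon_k=H^{-e_k}$. State $n$ is a sink. Each state $k<n$ has an *advance* branch to $k+1$ of scale $\varepsilon_k^{-1/\alpha}$, and a *wait* branch. At state $1$, waiting is a self-loop of scale $\varepsilon_1$. At $1<k<n$, waiting is free, moves to $k-1$ with probability $\varepsilon_k$, and otherwise stays.

*Step 2: regenerated pools.* Let $C=\max(\gamma,2^{1+1/\alpha})$ and $\bar h(k)=C(n-k)$. Drop the discount factor, and use Jensen's inequality at state $1$. For $k<n$ this gives
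$$\mathbb E\,m(\Pi_k,\bar h)-\bar h(k)\le\mathbb E\min\big(\varepsilon_k^{-1/\alpha}W-C,\;C\varepsilon_k\big)\le-\tfrac C2\pi+C\varepsilon_k(1-\pi),$$
where $\pi=\mathbb P(\varepsilon_k^{-1/\alpha}W\le C/2)$. Since $\pi/(1-\pi)\ge\varepsilon_k(C/2)^\alpha\ge2\varepsilon_k$, the right side is nonpositive. Thus $\|h^\star\|\le Cn$.

*Step 3: frozen pools.* There are $n$ branches of positive scale. Let $v$ be the optimal cost when their Weibull variables all equal $1$. Then $G$ is at least $v$ times the smallest of these variables, so $h^{\rm f}\ge\gamma n^{-1/\alpha}v$.

To bound $v(1)$, take a stationary deterministic policy, and let $k$ be the first state at which it does not advance. The following equalities use (6.1).

- If $k=1$, the cost is $H\varepsilon_1=H^{\vartheta_n}$.
- If $k=n$, the last advance costs $\varepsilon_{n-1}^{-1/\alpha}=H^{\vartheta_n}$.
- Otherwise the process remains in $\{k-1,k\}$ once it reaches $k-1$. Solving the two linear equations, the cost from $k-1$ is
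$$\varepsilon_{k-1}^{-1/\alpha}H\,\frac{1-\beta+\beta\varepsilon_k}{1+\beta\varepsilon_k}\ge\tfrac12\varepsilon_{k-1}^{-1/\alpha}H\varepsilon_k=\tfrac12H^{\vartheta_n}.$$

In every case $v(1)\ge\frac12\beta^nH^{\vartheta_n}$. Since $\beta\ge1/2$, the claim follows from Step 2. ∎

**Remark 6.3.** As $n\to\infty$, one has $\theta_n\to1/\alpha$ and $\vartheta_n\to\min(1,1/\alpha)$. The constants in part (a) also show how large a model must be to come near the bound of Theorem 4.1. For a sufficiently small fixed $c>0$, the least $n$ with $\mathcal R_n^{\rm f}\ge cH^{1/\alpha}$ is asymptotic to $\log\log H/\log(1+\alpha)$ as $H\to\infty$.

## 7. Illustrations

### 7.1. Example 1: Smooth Rewards

Nondegenerate quadratic optima in $\mathbb R^d$, sampled with a positive continuous density, give $\alpha=d/2$. Section 3.2 realizes the extremal examples within this class. For fixed $n$ and $H\to\infty$, the extreme ratios have the following orders.

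| Action dimension | Gain from memory | Loss from freezing, at one state | Loss from freezing, sup norm |
|---|---|---|---|
| $d=1$ | $H^{2-2^{1-n}}$ | $H^{2-2(2/3)^{n-1}}$ | $H^{1-1/(2^n-1)}$ |
| $d=2$ | $H/\log^{(n)}H$ | $H^{1-2^{1-n}}$ | $H^{1-1/n}$ |
| $d\ge3$ | $H^{2/d}$ | $H^{\theta_n}$ | $H^{\vartheta_n}$ |

### 7.2. Example 2: The Two-State Model of Dai and Zhang

The model of [7, Section 8.2] has $\alpha=1$, $\beta=0.95$, and $h^\star(1)\approx0.4716$. With frozen pools, $G(2)$ is exponential with mean $0.1$, and
$$G(1)=\min\{Z_1+0.95\,G(2),\;20Z_2\},$$
where $Z_1$ and $Z_2$ are exponentials of mean $1/2$, independent of each other and of $G(2)$. Therefore
$$h^{\rm f}(1)=10\Big(1-\frac1{1.05\cdot1.0095}\Big)\approx0.566.$$
Freezing raises the leading constant at state $1$ by about $20\%$, even though the controller sees both pools in advance.

## 8. Conclusion

When pools are independent across states, storing candidates is worth at most a factor $1/(1-\beta)$ in pool size, and the same factor is enough to compensate for freezing. In the common-exponent Poisson regime, neither protocol changes the rate $N^{-1/\alpha}$ of [7]. Theorem 4.1 gives the optimal bounds on the change in its constant, and Theorems 5.1 and 6.1 give the extreme orders for each number of states.

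The finite-pool comparison also covers heterogeneous exponents, but the results on leading constants do not. Pools shared between states, and sampling laws that adapt to earlier candidates, are not treated here.

## References

[1] A. Agarwal, S. Kakade, and L. F. Yang, *Model-based reinforcement learning with a generative model is minimax optimal*, in Proc. COLT, 2020.

[2] R. E. Barlow and A. W. Marshall, *Bounds for distributions with monotone hazard rate, I*, Ann. Math. Statist., 35 (1964).

[3] C. Boutilier et al., *Planning and learning with stochastic action sets*, arXiv:1805.02363, 2018.

[4] D. B. Brown, J. E. Smith, and P. Sun, *Information relaxations and duality in stochastic dynamic programs*, Oper. Res., 58 (2010).

[5] J. Brustle, J. Correa, P. Dütting, and V. Verdugo, *The competition complexity of dynamic pricing*, in Proc. ACM EC, 2022.

[6] J. Bulow and P. Klemperer, *Auctions versus negotiations*, Amer. Econom. Rev., 86 (1996).

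[7] M.-Z. Dai and C. Zhang, *Poisson tangent limits and critical policy switching for sampled Bellman operators*, arXiv:2608.11549, 2026.

[8] D. P. Kennedy and R. P. Kertz, *The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables*, Ann. Probab., 19 (1991).

[9] V. Livanos and R. Mehta, *Prophet inequalities for cost minimization*, arXiv:2209.07988.

[10] E. Nikolova and D. R. Karger, *Route planning under uncertainty: The Canadian traveller problem*, in Proc. AAAI, 2008.

[11] G. H. Polychronopoulos and J. N. Tsitsiklis, *Stochastic shortest path problems with recourse*, Networks, 27 (1996).

[12] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[13] P. Singhvi, Y. Zou, and A. Bhattacharjee, *Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits*, arXiv:2609.28718, 2026.

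[14] T. Tian, K. Young, and R. S. Sutton, *Doubly-asynchronous value iteration: Making value iteration asynchronous in actions*, in Proc. NeurIPS, 2022; arXiv:2207.01613.
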